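\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Fp}{\mathbb F_p}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\dist}{dist}
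\DeclareMathOperator{\wt}{wt}

\title{Logarithmic Leakage Resilience of Shamir Secret Sharing\\
at Every Constant Threshold Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how many bits can safely leak from
each share of Shamir's scheme over a prime field when the threshold is a
constant fraction of the number of parties. Fix \(0<R\le1\). We show that
there is \(c=c(R)>0\) such that the following hold for all large \(n\),
all primes \(p>n\), all \(k\ge Rn\), and all evaluation points.
\begin{itemize}
\item For \(1\le m\le c\log_2n\), arbitrary \(m\)-bit leakage from every
  share distinguishes two secrets with advantage at most
  \(\exp(-cn/4^m)\). Both the range of \(m\) and the exponent are optimal
  up to constant factors. Logarithmic leakage was previously known to be
  safe only at threshold rates above one half.
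\item The advantage is negligible even if the adversary leaks
  \(cn\log_2n\) bits adaptively, each from a single share of its choice.
\item Every product of sets of density at least \(n^{-c}\) contains the
  expected number of words of any Reed--Solomon code of rate at least
  \(R\), up to a negligible relative error.
\end{itemize}
The main step is an inverse theorem with polynomial bounds: if a product
of bounded functions has average at least \(M^{-n}\) over the code, with
\(M\) up to a small power of \(n\), then it has correlation \(M^{-O(n)}\)
with a product of polynomial phases. The proof uses list recovery for
rational functions, a bootstrap that controls sumsets for all dilations
in \(\Fp\) with one constant, and Efron--Stein decompositions centered at
polynomial phases.
\end{abstract}

\tableofcontents

\section{Introduction}

In Shamir's scheme~\cite{Shamir79}, a dealer hides a secret as the value
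at zero of a random polynomial of degree less than \(k\), and hands one
further value to each of \(n\) parties. A coalition of fewer than \(k\)
parties learns nothing. The classical protocols for multiparty
computation multiply such polynomials, and so they need \(k\) to be at
most about \(n/2\), or \(n/3\) against active corruption~\cite{BGW88}.

A side channel need not be confined to a small coalition. Benhamouda,
Degwekar, Ishai, and Rabin~\cite{BDIR21} asked whether the secret stays
hidden from an adversary who sees a few bits of every share, computed by
functions of its choice. Over binary extension fields one bit per share
can reveal the whole secret~\cite{GW16}. Over prime fields they proved
security for thresholds close to \(n\), and conjectured that one bit per
share is harmless at every positive constant rate \(k/n\).

After a long series of improvements, including~\cite{MPSW21,KK23}, the
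rate was brought below one half by Nguyen~\cite{Nguyen26} and by Sun and
Wootters~\cite{SW26}. Zhang, Wang, and Kong~\cite{ZWK26} then proved the
conjecture. One bit, however, is a vanishing fraction of a share. Nguyen
also showed that at rates above one half the scheme tolerates
\(\Omega(\log n)\) bits per share, which is the right order of magnitude.
That argument stops at rate one half, so it misses the thresholds used in
multiparty computation.

\emph{Summary of our results.}
We prove that over prime fields the tolerable leakage is
\(\Theta(\log n)\) bits per share at every positive constant threshold
rate. When \(p\) is polynomial in \(n\), a constant fraction of every
share may therefore leak.

\subsection{Our contributions}

Let \(p>n\) be prime and let \(\alpha_1,\ldots,\alpha_n\in\Fp^*\) be
distinct. In \((n,k)\)-Shamir sharing of a secret \(\mathsf s\), party
\(i\) receives \(F(\alpha_i)\), where \(F\) is uniform among the
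polynomials with \(\deg F<k\) and \(F(0)=\mathsf s\). An \(m\)-bit local
leakage function applies a map \(\tau_i\colon\Fp\to\{0,1\}^m\) to share
\(i\), for each \(i\). The scheme is \emph{\(\eps\)-resilient} to a class
of adversaries if, for each of them, the views under any two secrets are
within statistical distance \(\eps\). The three theorems below hold for
all \(n\ge n_0(R)\), all primes \(p>n\), and all choices of distinct
evaluation points.

\paragraph{Logarithmic leakage.}
\begin{theorem}[Every constant rate]\label{thm:main}
For every \(0<R\le1\) there is \(c>0\) such that \((n,k)\)-Shamir sharing
with \(k\ge Rn\) is \(\exp(-cn/4^m)\)-resilient to \(m\)-bit local
leakage, for every integer \(1\le m\le c\log_2n\).
\end{theorem}

Nguyen's logarithmic bound~\cite[Theorem~2]{Nguyen26} requires \(R>1/2\),
and its constant tends to zero as \(R\) approaches \(1/2\). The theorem
of~\cite{ZWK26} covers all \(R>0\) and is stated for \(m=1\). The list
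sizes and correlation thresholds in its proof are constants fixed before
\(n\) tends to infinity.

A known rounding attack has advantage at least
\(\frac12\exp(-O(k/4^m))\); see Remark~\ref{rem:attack}. Thus the
exponent in Theorem~\ref{thm:main} has the correct order, and resilience
fails at \(m\ge\frac12\log_2n\). Our constant \(c(R)\) is very small, and
we do not determine the best one. We make no claim for \(k=o(n)\).

\paragraph{Adaptive leakage.}
An \emph{adaptive adversary with budget \(B\)} makes at most \(B\)
queries. Each query names a party and a Boolean function of that party's
share, and both may depend on the earlier answers. There is no limit on
the number of queries to one party.

\begin{theorem}[Adaptive leakage]\label{thm:adaptive}
For every \(0<R\le1\) there is \(c>0\) such that \((n,k)\)-Shamir sharing
with \(k\ge Rn\) is \(\exp(-n^{0.9})\)-resilient to adaptive adversaries
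with budget \(cn\log_2n\).
\end{theorem}

\paragraph{From Shamir sharing to codes.}
Both results follow from a count of the words of a generalized
Reed--Solomon (GRS) code in a product set.

\begin{theorem}[Equidistribution in sparse product sets]\label{thm:boxes}
For every \(0<R\le1\) there is \(c>0\) with the following property. Let
\(\vec x\) be uniform on a translate of a GRS code over \(\Fp\) of length
\(n\) and dimension \(k\ge Rn\). Let \(n^{-c}\le\mu\le1\), and let
\(S_1,\ldots,S_n\subseteq\Fp\) satisfy \(|S_i|\ge\mu p\) for all but at
most \(k/2\) indices. Then
\[
  \Bigl|\Pr[\vec x\in S_1\times\cdots\times S_n]
     -\prod_{i=1}^n\frac{|S_i|}p\Bigr|
  \le\exp(-c\mu^2n)\prod_{i=1}^n\frac{|S_i|}p .
\]
\end{theorem}

Sun and Wootters~\cite[Theorems~1.11 and~1.13]{SW26} prove estimates of
this kind for constant \(\mu\), in their study of optimal polynomial
intersection. They assume that \(R>1/2\), or that \(R+\mu>1\), or that
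neither \(R\) nor \(\mu\) is much below \(1/2\), or that the evaluation
points are random in a large field.

\subsection{Technical overview}

Write \(\Lambda(g)\) for the average over the code of a product
\(g=\prod_ig_i(x_i)\) of bounded functions. Below rate one half, linear
characters do not account for all large averages, because identities such
as \(\sum_ia_ix_i^2=0\) hold on the code. We show that, up to an error
\(M^{-n}\), the average \(\Lambda(g)\) is a sum of only
\(\exp(O(n^{1/4}))\) terms, each attached to a polynomial relation of
this kind (Theorem~\ref{thm:expansion}). For indicators of sets of
density \(\mu\), the trivial relation gives the expected count, and every
other term is smaller by a factor \(\exp(-\Omega(\mu^2n))\). For
logarithmic leakage we need this with \(M=n^{\Omega(1)}\), so no step may
lose more than a fixed power of \(M\).

Several parts of the outline appear in Zhang, Wang, and
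Kong~\cite{ZWK26}: the use of polynomial phases, their description by
rational functions with a common denominator, and an induction that takes
differences and then removes one leading coefficient at a time. Three new
ingredients make the losses polynomial.

\paragraph{Counting relations.}
The coefficients of a relation are values of rational functions. In our
range the denominators can have degree proportional to \(n\), and a union
bound over them is too expensive. We prove a list-recovery bound for
rational functions directly (Theorem~\ref{thm:lr}). We add linear
constraints to the hidden-derivative interpolation of~\cite{BCPZZ26} that
cancel the high-order poles created by differentiation.

\paragraph{A bootstrap over dilations.}
Taking differences produces sets \(\Gamma_i\subseteq\Fp^2\) of size about
\(p\) with small difference sets, and we must show that they are close to
lines. Passing from \(\lambda\) to \(\lambda+1\) increases
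\(|\Gamma_i-\lambda\Gamma_i|\) by at most a factor \(M^{O(1)}\). While
these sets are still moderately small, list recovery shows that on
average they satisfy a bound that does not depend on \(\lambda\). The
loss is thus undone after every step, and we reach all \(p-1\) dilations.
A set that behaves well under most dilations lies on few parallel lines
(Lemma~\ref{lem:rigid}). No Freiman-type structure theorem is used.

\paragraph{Removing phases from a whole block.}
Subtracting from each \(g_i\) the phases it correlates with can increase
its supremum by a power of \(M\), which may exceed what an inverse
theorem gains. We work instead on a block \(V\) of linearly many
coordinates, with the conditional expectation \(F(\vec x_V)\) of the
remaining factors. The phases that correlate with \(F\) form
subexponentially many well-separated clusters. We remove each cluster by
a low-degree Efron--Stein projection, at a total cost of only
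\(2^{O(n)}\). A remainder that was not small would correlate with yet
another phase, which is impossible (Proposition~\ref{prop:block}).

\subsection{Related work}

\paragraph{Leakage resilience.}
List recovery of the dual code enters implicitly in~\cite{MPSW21} and
explicitly in~\cite{Nguyen26,SW26}. Nguyen~\cite{Nguyen26} organizes the
leakage distance by an Efron--Stein decomposition, whose nonconstant
components of low degree vanish. We use this vanishing around every
relation, and we borrow the arc estimate of that paper for the last step.
Hwang, Maji, Shkredov, and Ye treat one-bit leakage at every constant
rate for most evaluation points over large fields; see the accounts
in~\cite{SW26,ZWK26}.

\paragraph{Attacks.}
Nielsen and Simkin~\cite{NS20} show that over fields of polynomial size
one bit per share can be fatal when \(k\) is of order \(n/\log n\).
Lower bounds from rounding appear in~\cite{BZ26}, which also treats
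quantum leakage of logarithmic size above rate one half.

\paragraph{List recovery and additive combinatorics.}
Hidden-derivative interpolation is due to Brakensiek, Chen, Putterman,
Zhang, and Zheng~\cite{BCPZZ26}. Jeronimo~\cite{Jeronimo26} obtains list
sizes independent of the field, and Nguyen~\cite{Nguyen26} makes the
dependence on the input lists explicit. Our appendix follows their plan.
Lemma~\ref{lem:gowers} is Gowers's argument for finding additive
structure among the frequencies of derivatives~\cite{Gowers98}. Averaging
over dilations is a standard device in sum-product theory~\cite{TaoVu06}.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:relations}
studies relations, and Section~\ref{sec:rigid} contains the bootstrap.
Section~\ref{sec:inverse} proves the inverse theorem, from which
Section~\ref{sec:final} derives Theorems~\ref{thm:main}--\ref{thm:boxes}.
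Appendix~\ref{app:lr} proves the list-recovery bound.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is given. A complex function is
\emph{bounded} if its modulus is at most one. Inner products and norms
use the uniform probability measure, and \(\dist\) is Hamming distance.
We write \(e_p(z)=\exp(2\pi iz/p)\).

\subsection{Generalized Reed--Solomon codes}

Fix distinct \(\alpha_1,\ldots,\alpha_n\in\Fp\). Let \(\cP_t\) be the
space of polynomials in \(\Fp[T]\) of degree at most \(t\), with
\(\cP_t=\{0\}\) for \(t<0\). Put \(Z_U=\prod_{i\in U}(T-\alpha_i)\) and
\(w_i=\prod_{l\ne i}(\alpha_i-\alpha_l)\). A GRS code of dimension \(k\)
has the form \(\{(v_iF(\alpha_i))_i:F\in\cP_{k-1}\}\) with all
\(v_i\ne0\). Any \(k\) coordinates of a uniform codeword are independent
and uniform. The shares of a fixed secret in \((n,k)\)-Shamir sharing are
uniform on a translate of a GRS code of dimension \(k-1\). We use the
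usual description of the dual code:
\begin{equation}\label{eq:dual}
  \sum_iy_iF(\alpha_i)=0\ \text{ for all }F\in\cP_t
  \quad\Longleftrightarrow\quad
  (w_iy_i)_i=(N(\alpha_i))_i\ \text{ for some }N\in\cP_{n-t-2}.
\end{equation}

\subsection{Parameters and conventions}

Fix \(0<\gamma\le1/5\) and put
\[
  h=\lceil2\gamma n\rceil,\quad d=\lceil1/\gamma\rceil,\quad
  b=\lfloor\gamma n/50\rfloor,\quad J=\lceil100/\gamma\rceil,\quad
  b'=\lfloor b/J\rfloor,\quad \eps_0=\gamma^2/1000 .
\]
Throughout, \(n\) is large in terms of \(\gamma\) and \(p>n\) is prime.
Thus \(h\ge100b\), \(dh\ge2n\), and \(Jb\ge n\). Let \(X\) be uniform in
\(\cP_h\), write \(X_i=X(\alpha_i)\) and \(\vec X=(X_i)_i\), and define
\[
  \Lambda(\Phi)=\E\,\Phi(\vec X)\qquad(\Phi\colon\Fp^n\to\mathbb C).
\]

Implied constants depend only on \(\gamma\). \emph{A statement involving
the parameter \(M\) is asserted for all \(2\le M\le n^\delta\), where
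\(\delta>0\) depends only on \(\gamma\) and on the statement.} By
decreasing \(\delta\), we may apply earlier statements with \(M^{O(1)}\)
in place of \(M\). We use three abbreviations.
\begin{itemize}
\item A number is \emph{large} if its modulus is at least \(M^{-O(n)}\).
\item A subset of a finite set is \emph{dense} if its density is large.
\item An integer \(s\ge0\) is \emph{thin} if \(p^s\le M^{O(n)}\).
\end{itemize}
A thin integer is \(O(\delta n)\), so we may assume that it is smaller
than any fixed positive multiple of \(n\). We often use the following
observation.
\begin{equation}\label{eq:markov}
\parbox{0.86\linewidth}{If a product of numbers in \([0,1]\) is large,
then all but \(b\) of them are at least \(M^{-O(1)}\), and the number of
them that are at most \(p^{-1/4}\) is thin.}
\end{equation}

Let \(\mathcal V\subseteq\cP_h\) be a subspace, and let \(B\) be a
bounded function on \(\cP_h\) that is invariant under translation by
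\(\mathcal V\). For any function \(\Theta\), averaging over
\(\mathcal V\) and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
  |\E_X B(X)\Theta(X)|^2
  \le\E_{D\in\mathcal V}\E_X\,\Theta(X+D)\overline{\Theta(X)} .
\end{equation}

\subsection{Polynomial phases}

Let \(\cQ\) be the set of \(P\in\Fp[x]\) with \(\deg P\le d\) and
\(P(0)=0\). A \emph{phase} is a function \(\chi_P=e_p(P(\cdot))\) with
\(P\in\cQ\). For \(V\subseteq[n]\) and \(\vec P\in\cQ^V\), put
\(\chi_{\vec P}(\vec x)=\prod_{i\in V}\chi_{P_i}(x_i)\). Weil's
bound~\cite{Weil48} gives
\begin{equation}\label{eq:weil}
  |\ip{\chi_P}{\chi_{P'}}|\le d/\sqrt p\le p^{-1/4}\qquad(P\ne P').
\end{equation}
For bounded \(g\colon\Fp\to\mathbb C\), let
\(\Spec_M(g)=\{P\in\cQ:|\ip g{\chi_P}|\ge1/M\}\). Then
\begin{equation}\label{eq:spec}
  |\Spec_M(g)|\le2M^2 .
\end{equation}
Indeed, if this set has \(N\) elements, then for suitable unimodular
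\(c_P\) we have
\((N/M)^2\le\|\sum_Pc_P\chi_P\|_2^2\le N+N^2p^{-1/4}\).

\subsection{Efron--Stein decomposition around a phase}

Given \(\vec P\in\cQ^V\), let \(\pi_i\) be the orthogonal projection onto
\(\chi_{P_i}\), acting in coordinate \(i\). Define
\[
  \Pi_{\vec P,E}=\prod_{i\in E}(\mathrm{Id}-\pi_i)
     \prod_{i\in V\setminus E}\pi_i\quad(E\subseteq V),
  \qquad
  \Pi^r_{\vec P}=\sum_{|E|\le r}\Pi_{\vec P,E}.
\]
The \(\Pi_{\vec P,E}\) are mutually orthogonal projections with sum
\(\mathrm{Id}\). For \(\vec P=\vec0\) they give the usual Efron--Stein
components. The range of \(\Pi_{\vec P,E}\) has the orthonormal basis
\(\chi_{\vec P'}\), where \(P_i'=P_i+y_ix\) and \(\vec y\) has support
exactly \(E\).

\begin{lemma}\label{lem:proj}
Let \(\vec P,\vec P'\in\cQ^V\).
\begin{enumerate}[label=(\alph*)]
\item \(\|\Pi_{\vec P}^rG\|_\infty\le3^n\|G\|_\infty\) for every \(G\).
\item If \(\dist(\vec P,\vec P')\le r\), then
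  \(\Pi^r_{\vec P}\chi_{\vec P'}=\chi_{\vec P'}\). In all cases,
  \(\Pi^r_{\vec P}\chi_{\vec P'}\) is a sum of at most \(3^n\) terms
  \(c\chi_{\vec P''}\) with \(|c|\le p^{-\dist(\vec P',\vec P'')/4}\).
\item If \(\dist(\vec P,\vec P')\ge2r+q\), then
  \(\Pi^r_{\vec P}\Pi^r_{\vec P'}\) has norm at most \(4^np^{-q/4}\) on
  \(L^2\).
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding writes \(\Pi^r_{\vec P}\) as a signed sum of at most \(3^n\)
products of the \(\pi_i\). Each \(\pi_i\) contracts the supremum norm,
and \(\pi_i\chi_{P_i'}=\ip{\chi_{P_i'}}{\chi_{P_i}}\chi_{P_i}\). With
\eqref{eq:weil}, this gives (a) and the second claim in (b). The first
claim holds because \(\Pi_{\vec P,E}\chi_{\vec P'}=0\) if \(P_i=P_i'\)
for some \(i\in E\). For (c), each
\(\Pi_{\vec P,E}\Pi_{\vec P',E'}\) with \(|E|,|E'|\le r\) is a tensor
product of contractions, at least \(q\) of which have norm at most
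\(p^{-1/4}\).
\end{proof}

\subsection{Sumsets and list recovery}

We need three facts about nonempty finite subsets of an abelian
group~\cite[Chapters~2 and~6]{TaoVu06}. Ruzsa's triangle inequality
states that \(|A-C||B|\le|A-B||B-C|\). By the Pl\"unnecke--Ruzsa
inequality, \(|A-A|\le K|A|\) implies \(|A-A-A|\le K^3|A|\). By the
Balog--Szemer\'edi--Gowers theorem, if \(K\ge2\) and
\(a_1+a_4=a_2+a_3\) has at least \(|A|^3/K\) solutions in \(A\), then
some \(A'\subseteq A\) has \(|A'|\ge K^{-O(1)}|A|\) and
\(|A'-A'|\le K^{O(1)}|A|\).

The next result is proved in Appendix~\ref{app:lr}.

\begin{theorem}[List recovery of rational functions]\label{thm:lr}
Let \(S_1,\ldots,S_n\subseteq\Fp\) have size at most \(n^{\eps_0}\).
There are at most \(\exp(n^{1/4})\) rational functions
\(\phi=N/Z\in\Fp(T)\) with \(\deg N\le(1-\gamma)n\) and
\(\deg Z\le\eps_0n\) such that \(\phi(\alpha_i)\) is defined and lies in
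\(S_i\) for at least \((1-\gamma/4)n\) indices.
\end{theorem}

\section{Polynomial relations on the code}\label{sec:relations}

This section describes the tuples \(\vec P\) for which
\(\sum_iP_i(X_i)\) depends on only a few linear forms in \(X\), and shows
that every tuple with a large average is of this kind. We write
\(P_i(x)=\sum_{j=1}^da_{ij}x^j\).

\begin{definition}[Relation]
A tuple \(\vec P\in\cQ^n\) is an \emph{\(s\)-relation} if there is a
monic \(Z\in\cP_s\), called a \emph{denominator}, such that for
\(1\le j\le d\),
\begin{equation}\label{eq:rel}
  \sum_ia_{ij}Z(\alpha_i)F(\alpha_i)=0\qquad\text{for all }F\in\cP_{jh-s}.
\end{equation}
By \eqref{eq:dual}, this means that there are \emph{numerators} \(N_j\)
with
\begin{equation}\label{eq:num}
  w_iZ(\alpha_i)a_{ij}=N_j(\alpha_i)\quad(i\in[n]),
  \qquad\deg N_j\le n-jh+s-2 .
\end{equation}
Given a denominator, put \(E_{\vec P}=\{i:Z(\alpha_i)=0\}\). A \emph{thin
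relation} is an \(s\)-relation with \(s\) thin.
\end{definition}

Condition \eqref{eq:rel} persists if we multiply \(Z\) by a monic \(Y\)
and increase \(s\) by at least \(\deg Y\). Taking \(Y=Z_E\) shows that
changing an \(s\)-relation on a set \(E\) of coordinates gives an
\((s+|E|)\)-relation.

\begin{lemma}[Properties of relations]\label{lem:rel}
Let \(s\le\eps_0n\).
\begin{enumerate}[label=(\alph*)]
\item Two \(s\)-relations with the same quotients \(N_j/Z\) for all \(j\)
  are at distance at most \(2s\); we call them \emph{equivalent}.
  Otherwise they are at distance at least \(h-2s\).
\item Let \(S_i\subseteq\cQ\) have size at most \(n^{\eps_0}\). The
  \(s\)-relations with \(P_i\in S_i\) for all but \(10b\) indices lie in
  at most \(\exp(dn^{1/4})\) equivalence classes.
\item If \(\vec P\) is an \(s\)-relation, \(|E|\le h/2\), and
  \(E\not\subseteq E_{\vec P}\), then
  \(\Lambda(\Pi_{\vec P,E}\Phi)=0\) for every \(\Phi\).
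\end{enumerate}
\end{lemma}

\begin{proof}
(a) The polynomial \(N_jZ'-N_j'Z\) has degree at most \(n-h+2s\), and its
value at \(\alpha_i\) is \(w_iZ(\alpha_i)Z'(\alpha_i)(a_{ij}-a'_{ij})\).
If it is zero for every \(j\), the tuples agree outside the roots of
\(ZZ'\). Otherwise one of these polynomials is nonzero at \(h-2s\) or
more evaluation points.

(b) We have \(\deg N_j\le(1-\gamma)n\), and
\((N_j/Z)(\alpha_i)=w_ia_{ij}\) for \(i\notin E_{\vec P}\). Since
\(10b+s\le\gamma n/4\), Theorem~\ref{thm:lr} applies for each \(j\).

(c) Write \(\Pi_{\vec P,E}\Phi=\chi_{\vec P}H\), where \(H\) depends only
on the coordinates in \(E\) and has mean zero in each of them. Choose
\(i\in E\setminus E_{\vec P}\), and translate \(X\) by a uniform scalar
multiple \(D\) of \(ZZ_{E\setminus\{i\}}\). Since
\((X+D)^j-X^j\in Z\cP_{jh-s}\), the value \(\chi_{\vec P}(\vec X)\) does
not change. Neither do the coordinates in \(E\setminus\{i\}\), while
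coordinate \(i\) becomes uniform. The average is therefore zero.
\end{proof}

For \(U=\emptyset\), the next lemma is a form of the common-denominator
condition of~\cite{ZWK26}. Our induction needs an arbitrary function on
one block.

\begin{lemma}[Phases outside one block]\label{lem:base}
Let \(|U|\le2b\), let \(G\) be bounded, and let
\(\Phi=G(\vec x_U)\prod_{i\notin U}\chi_{P_i}(x_i)\). If
\(|\Lambda(\Phi)|\ge M^{-n}\), then \(\ip\Phi{\chi_{\vec P'}}\) is large
for some thin relation \(\vec P'\).
\end{lemma}

\begin{proof}
We extend \((P_i)_{i\notin U}\) to a thin relation by choosing the
coefficients \((a_{ij})_{i\in U}\) for \(j=d,\ldots,1\), starting from
\(Z=1\) and \(s=0\). Suppose that \eqref{eq:rel} holds in all degrees
above \(j\), with \(s\) thin. Put
\(\ell_l(F)=\sum_{i\notin U}a_{il}F(\alpha_i)\). Then
\[
  \Phi(\vec X)=B(X)\,e_p\Bigl(\sum_{l\le j}\ell_l(X^l)\Bigr),
  \qquad
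  B(X)=G(\vec X_U)\,e_p\Bigl(\sum_{l>j}\ell_l(X^l)\Bigr).
\]
As in Lemma~\ref{lem:rel}(c), \(B\) is invariant under translation by
\(\mathcal W=Z_UZ\,\cP_{h-s-|U|}\).

Let \(\sigma\ge0\) be the least integer with
\(p^{\sigma+1}>dM^{2^dn}\); it is thin. Fix \(0\le u\le h-\sigma\). Apply
\eqref{eq:cs} once with \(\mathcal W\) and then \(j-1\) times with
\(T^u\cP_\sigma\). This gives
\[
  M^{-2^jn}\le
  \E_{F_1,\ldots,F_{j-1}\in\cP_\sigma}\,\E_{W\in\mathcal W}\,
  e_p\bigl(j!\,\ell_j(WT^{(j-1)u}F_1\cdots F_{j-1})\bigr).
\]
The inner average is zero or one. The probability that some \(F_l\) is
zero is less than the left side, so the inner average is one for some
nonzero \(F_1,\ldots,F_{j-1}\). Hence there is a monic \(Y_u\) of degree
at most \(d\sigma\) with
\[
  \ell_j(Z_UZY_uT^v)=0\qquad\text{for }0\le v-(j-1)u\le h-s-|U| .
\]
Choose \(O(1)\) values of \(u\), including \(0\) and \(h-\sigma\), with
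gaps at most \(h/(2d)\). Let \(Y\) be the product of their \(Y_u\), and
put \(Z'=ZY\). Then \(\ell_j(Z_UZ'T^v)=0\) on each of the above intervals
shortened at the top by \(\deg Y\). The shortened intervals have length
at least \(h/2\), so they cover \([0,jh-|U|-s']\), where
\(s'=s+\deg Y+d\sigma\) is thin.

The functional \(F\mapsto\ell_j(Z'F)\) on \(\cP_{jh-s'}\) therefore
vanishes on the multiples of \(Z_U\), so it equals
\(-\sum_{i\in U}c_iF(\alpha_i)\) for some \(c_i\). For \(i\in U\), set
\(a_{ij}=c_i/Z'(\alpha_i)\) if \(Z'(\alpha_i)\ne0\), and \(a_{ij}=0\)
otherwise. Evaluating the functional at \(Z'F\) shows that \eqref{eq:rel}
holds in degree \(j\) with \((Z'^2,2s')\) in place of \((Z,s)\). It
persists in the higher degrees, which completes the step.

We now have a thin relation \(\vec P\), and
\(\Phi\overline{\chi_{\vec P}}\) depends only on \(\vec x_U\). By
Lemma~\ref{lem:rel}(c),
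\(\Lambda(\Phi)=\sum_{E\subseteq U\cap E_{\vec P}}
\Lambda(\Pi_{\vec P,E}\Phi)\). This is a sum of at most
\(p^{|E_{\vec P}|}\) terms
\(\ip\Phi{\chi_{\vec P'}}\Lambda(\chi_{\vec P'})\), in which \(\vec P'\)
agrees with \(\vec P\) outside \(E_{\vec P}\). One of the terms is large.
\end{proof}

\section{Rigidity from list recovery}\label{sec:rigid}

The leading coefficients of the phases found in the derivatives of a
function depend on the direction in an approximately additive way. This
section shows that, for Reed--Solomon codes, approximate additivity
forces linearity.

\begin{lemma}[Additive structure, after~\cite{Gowers98}]\label{lem:gowers}
Let \(f_1,f_2\colon\Fp\to\mathbb C\) be bounded, let \(1\le l\le d\), and
let \(H\subseteq\Fp\) have size at least \(p/M\). For \(y\in H\), let
\(P_y\in\Spec_M(f_1(\cdot+y)f_2)\) have degree at most \(l\) and
\(x^l\)-coefficient \(\xi_y\). Then \(\{(y,\xi_y):y\in H\}\) has a subset
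\(\Gamma\) with \(|\Gamma|\ge M^{-O(1)}p\) and
\(|\Gamma-\Gamma|\le M^{O(1)}p\).
\end{lemma}

\begin{proof}
Put \(W(x,z)=c_{z-x}e_p(-P_{z-x}(x))\) for \(z-x\in H\), and \(W(x,z)=0\)
otherwise. For suitable unimodular \(c_y\) we have
\(\E_{x,z}f_1(z)f_2(x)W(x,z)\ge M^{-2}\). Two applications of
Cauchy--Schwarz give
\[
  \E_{x,x',z,z'}\,W(x,z)\overline{W(x',z)}\,\overline{W(x,z')}W(x',z')
  \ge M^{-8}.
\]
Fix \((y_1,y_2,y_3,y_4)=(z-x,z-x',z'-x,z'-x')\in H^4\), so that
\(y_1+y_4=y_2+y_3\). The remaining average over \(x\) is an exponential
sum whose \(x^l\)-coefficient is
\(\xi_{y_2}+\xi_{y_3}-\xi_{y_1}-\xi_{y_4}\). By \eqref{eq:weil}, this
coefficient is zero for at least \((M^{-8}-p^{-1/4})p^3\) quadruples. The
Balog--Szemer\'edi--Gowers theorem now gives \(\Gamma\).
\end{proof}

Fix \(I\subseteq[n]\) of size \(b\) and put \(\cD=Z_I\cP_{2b-1}\). For
\(D\in\cD\) write \(D_i=D(\alpha_i)\) and \(\vec D=(D_i)_i\). We have
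\(|\cD|=p^{2b}\) and \(\deg D<3b\). For uniform \(D\), any \(2b\)
coordinates outside \(I\) are independent and uniform.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let \(A\subseteq\cD\) have density at least \(M^{-n}\), and for
\(D\in A\) let \(N^D\) be a polynomial of degree at most \((1-\gamma)n\).
Let \(K\subseteq[n]\setminus I\) have size at least \(n-5b\). Suppose
that for each \(i\in K\) the points \((D_i,N^D(\alpha_i))\), \(D\in A\),
lie in a set \(\Gamma_i\subseteq\Fp^2\) with
\(|\Gamma_i-\Gamma_i|\le Mp\). Then there are a dense \(A'\subseteq A\)
and \(\phi\in\Fp(T)\) with
\[
  N^D-N^{D'}=\phi\cdot(D-D')\qquad\text{for all }D,D'\in A'.
\]
\end{lemma}

\begin{proof}
Let \(H_i\) be the projection of \(\Gamma_i\) to the first coordinate.
Fewer than \(b\) indices have \(|H_i|<pM^{-n/b}\), since \(b\) of them
would force the density of \(A\) below \(M^{-n}\). Remove these indices
from \(K\). Now \(|K|\ge n-6b\) and
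\(pM^{-n/b}\le|H_i|\le|\Gamma_i|\le Mp\). For \(\lambda\in\Fp^*\), write
\(\lambda\Gamma_i\) for the dilate of \(\Gamma_i\), put
\[
  u_i(\lambda)=\log_M\frac{|\Gamma_i-\lambda\Gamma_i|}{|\Gamma_i|}\ge0,
\]
and let \(u(\lambda)\) be the mean of \(u_i(\lambda)\) over \(i\in K\).

\emph{Step 1: Slow growth.}
The triangle and Pl\"unnecke--Ruzsa inequalities give
\begin{equation}\label{eq:growth}
  |\Gamma_i-\Gamma_i-\lambda\Gamma_i|
  \le\frac{|\Gamma_i-\Gamma_i-\Gamma_i|\,|\Gamma_i-\lambda\Gamma_i|}
          {|\Gamma_i|}
  \le M^{u_i(\lambda)+O(1)}|\Gamma_i| .
\end{equation}
So there is \(C_1=O(1)\) with \(u(1)\le C_1\) and
\(u(\lambda+1)\le u(\lambda)+C_1\) for \(1\le\lambda\le p-2\). If \(S\)
is the intersection of \(\Gamma_i-\lambda\Gamma_i\) with a vertical line,
then \(|S||H_i|\le|S-\Gamma_i|\). Hence \eqref{eq:growth} also gives
\(|S|\le M^{u_i(\lambda)+O(1)}\).

\emph{Step 2: Undoing the loss.}
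Put \(C_0=3n/b=O(1)\). We claim that \(u(\lambda)\le C_0+C_1\) implies
\(u(\lambda)\le C_0\). Under this hypothesis, all but \(b\) indices in
\(K\) have \(u_i(\lambda)=O(1)\). For these indices, the vertical
sections of \(\Gamma_i-\lambda\Gamma_i\) have size
\(M^{O(1)}\le n^{\eps_0}\). Let \(B=\{(D,N^D):D\in A\}\). If
\((D,N)\in B-\lambda B\), then \(N(\alpha_i)\) lies in the section above
\(D_i\). Since \(7b\le\gamma n/4\), Theorem~\ref{thm:lr} applies for each
fixed \(D\in\cD\), and yields \(|B-\lambda B|\le2^np^{2b}\).

Take any \(K'\subseteq K\) of size \(2b\). Let
\(\Gamma=\prod_{i\in K'}\Gamma_i\), and let \(B'\subseteq\Gamma\) be the
image of \(B\) under evaluation on \(K'\). Then
\(|B'|=|A|\ge M^{-n}p^{2b}\) and \(|\Gamma-B'|\le(Mp)^{2b}\). Using the
triangle inequality twice,
\[
  |\Gamma-\lambda\Gamma|
  \le\frac{|\Gamma-B'|\,|B'-\lambda B'|\,|\lambda B'-\lambda\Gamma|}
          {|B'|^2}
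  \le M^{4b+2n}2^np^{2b}\le M^{4n}p^{2b}.
\]
Since \(|\Gamma|\ge M^{-2n}p^{2b}\), we get
\(\sum_{i\in K'}u_i(\lambda)\le6n\). Averaging over \(K'\) proves the
claim. By Step~1 and induction, \(u(\lambda)\le C_0\) for
\(\lambda=1,\ldots,p-1\).

\emph{Step 3: Finding lines.}
All but \(b\) indices in \(K\) have \(\E_\lambda u_i(\lambda)=O(1)\). Fix
such an index. For half of all \(\lambda\) we have
\(|\Gamma_i-\lambda\Gamma_i|\le M^{O(1)}p\). By Cauchy--Schwarz, the
equation
\[
  z_1-z_3=\lambda(z_2-z_4),\qquad
  \lambda\in\Fp^*,\quad z_1,\ldots,z_4\in\Gamma_i,
\]
has at least \(M^{-O(1)}p^4\) solutions. At most \(M^2p^3\) of them have
\(z_2=z_4\), and in the others the four points determine \(\lambda\).
Fixing \(z_2,z_3,z_4\), we find a line with \(M^{-O(1)}p\) points of
\(\Gamma_i\). As \(|\Gamma_i-\Gamma_i|\le Mp\), the set \(\Gamma_i\)
meets only \(M^{O(1)}\) translates of this line. The line is not
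vertical, because \(|H_i|\ge pM^{-O(1)}\).

Pass to a dense \(A'\subseteq A\) on which the translate containing
\((D_i,N^D(\alpha_i))\) is fixed for each such \(i\). On \(A'\), the
value \(N^D(\alpha_i)\) is an affine function of \(D_i\) for at least
\(n-7b\) indices. Fix distinct \(D',D''\in A'\). For every \(D\in A'\),
the polynomial
\[
  (N^D-N^{D'})(D''-D')-(N^{D''}-N^{D'})(D-D')
\]
vanishes at these points, and its degree is at most
\((1-\gamma)n+3b<n-7b\). It is therefore zero, and we take
\(\phi=(N^{D''}-N^{D'})/(D''-D')\).
\end{proof}

\section{An inverse theorem with polynomial bounds}\label{sec:inverse}

\begin{theorem}[Inverse theorem]\label{thm:inverse}
Let \(\Phi=\prod_{i=1}^ng_i(x_i)\) with every \(g_i\) bounded. If
\(|\Lambda(\Phi)|\ge M^{-n}\), then there is a thin relation \(\vec P\)
with \(\prod_i|\ip{g_i}{\chi_{P_i}}|\ge M^{-O(n)}\).
\end{theorem}

Say that \(\Phi\) has \emph{type \((u,j)\)} if
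\(\Phi=G(\vec x_U)\prod_{i\notin U}g_i(x_i)\), where \(|U|\le u\), all
factors are bounded, and at most \(jb\) of the \(g_i\) are not phases.
Scalars of modulus at most one can be absorbed into \(G\). For
\(0\le j\le J\) we prove the following statement.
\begin{quote}
\(\Inv(j)\): If \(\Phi\) has type \((2b-jb',j)\) and
\(|\Lambda(\Phi)|\ge M^{-n}\), then \(\ip\Phi{\chi_{\vec P}}\) is large
for some thin relation \(\vec P\).
\end{quote}
Lemma~\ref{lem:base} is \(\Inv(0)\), and \(\Inv(J)\) contains
Theorem~\ref{thm:inverse}. As \(J=O(1)\), the constants may grow at each
step. Since \(2b-jb'\ge b\), the statement \(\Inv(j)\) covers every
product of bounded one-variable functions of which at most \((j+1)b\) are
not phases: we put \(b\) of them into \(G\).

\subsection{Finding one phase on a block}

\begin{proposition}\label{prop:weak}
Assume \(\Inv(j)\). Let \(\Phi=G(\vec x_U)\prod_{i\notin U}g_i(x_i)\)
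have type \((2b-jb',j+1)\). If \(|\Lambda(\Phi)|\ge M^{-n}\), then
\(\ip G{\chi_{\vec P}}\) is large for some \(\vec P\in\cQ^U\).
\end{proposition}

\begin{proof}
Choose \(I\subseteq[n]\setminus U\) of size \(b\) so that at most \(jb\)
factors outside \(U\cup I\) are not phases, and let
\(\cD=Z_I\cP_{2b-1}\). Obtain \(\Psi\) from \(\Phi\) by replacing the
factors in \(I\) with \(1\). A \emph{configuration of degree \(l\)}
consists of functions \(\Psi_1=\Psi\chi_{\vec Q_1}\) and
\(\Psi_2=\overline\Psi\chi_{\vec Q_2}\) with
\(\vec Q_1,\vec Q_2\in\cQ^n\), a dense set \(A\subseteq\cD\), a thin
\(s\), and \(s\)-relations \(\vec P^D\) whose entries have degree at most
\(l\), such that
\begin{equation}\label{eq:config}
  |\ip{\Psi_1(\cdot+\vec D)\Psi_2}{\chi_{\vec P^D}}|\ge M^{-O(n)}
  \qquad\text{for all }D\in A .
\end{equation}
By \eqref{eq:cs}, \(\Lambda(\Psi(\cdot+\vec D)\overline\Psi)\) is large
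for a dense set of \(D\). These functions have type \((2b-jb',j)\), so
\(\Inv(j)\) supplies a configuration of degree \(d\).

A configuration of degree zero finishes the proof. Indeed, let
\(G_1,G_2\) be the factors of \(\Psi_1,\Psi_2\) on \(U\). Since
\(\vec D_U\) is uniform for uniform \(D\), the quantity
\[
  \E_{\vec y}\bigl|\E_{\vec x}G_1(\vec x+\vec y)G_2(\vec x)\bigr|^2
  =\sum_{\vec z}|\widehat G_1(\vec z)|^2|\widehat G_2(-\vec z)|^2
  \le\max_{\vec z}|\widehat G_1(\vec z)|^2
\]
is large, and \(G_1\) is \(G\) times a product of phases.

It remains to lower the degree of a configuration from \(l\ge1\) to
\(l-1\). Any datum with \(M^{O(n)}\) possible values can be made
independent of \(D\) by passing to a dense subset of \(A\); we then say
that we \emph{fix} it. First fix the denominator \(Z\). Let \(\xi_i^D\)
be the \(x^l\)-coefficient of \(P_i^D\), and let \(N^D\) be the numerator
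for that coefficient.

\emph{Step 1: Local structure.}
For \(i\notin U\), let \(f_{1i},f_{2i}\) be the factors of
\(\Psi_1,\Psi_2\) in coordinate \(i\). The left side of
\eqref{eq:config} is at most the product over \(i\notin U\) of
\(|\ip{f_{1i}(\cdot+D_i)f_{2i}}{\chi_{P_i^D}}|\). For \(i\in I\), the
function \(f_{1i}(\cdot+D_i)f_{2i}\) is a phase independent of \(D\). By
\eqref{eq:markov} and \eqref{eq:weil}, it equals \(\chi_{P_i^D}\) for all
but a thin number of \(i\in I\). We can therefore fix
\((P_i^D)_{i\in I}\).

By \eqref{eq:markov}, there is \(M_1=M^{O(1)}\) such that, for each
\(D\in A\), we have \(P_i^D\in\Spec_{M_1}(f_{1i}(\cdot+D_i)f_{2i})\) for
all but \(b\) indices outside \(U\cup I\). Fix the set of indices where
this holds. Order each spectrum, and use \eqref{eq:spec} to fix the
position of \(P_i^D\) in it. Then \(P_i^D\) depends only on \(D_i\), for
at least \(n-4b\) indices outside \(U\cup I\).

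For each such index, repeated use of Lemma~\ref{lem:gowers} partitions
\(\{(D_i,\xi_i^D):D\in A\}\) into \(M^{O(1)}\) sets with difference sets
of size at most \(M^{O(1)}p\), and a remainder of size less than
\(p/M_2\). Here \(M_2=M^{O(1)}\) is chosen so that \(2^nM_2^{-b}\) is at
most half the density of \(A\). Then at most half of the \(D\in A\) fall
into the remainder at \(b\) or more indices. Discard them, and fix the
part that contains \((D_i,\xi_i^D)\) for every \(i\). We obtain a set
\(K\subseteq[n]\setminus I\) of at least \(n-5b\) indices, for each of
which all the points \((D_i,\xi_i^D)\) lie in one set with a difference
set of size at most \(M^{O(1)}p\).

\emph{Step 2: The leading coefficient is affine.}
By \eqref{eq:num}, \((D_i,N^D(\alpha_i))\) is a fixed linear image of
\((D_i,\xi_i^D)\), so Lemma~\ref{lem:rigid} applies. After shrinking
\(A\), we have
\[
  N^D-N^{D'}=\frac{N^*}{Y}\,(D-D')\qquad(D,D'\in A),
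\]
where \(N^*/Y\) is in lowest terms and \(Y\) is monic. In particular
\(\deg N^*\le n-lh+s\). Because \((P_i^D)_{i\in I}\) is fixed, \(Z_I\)
divides the left side. Hence \(Y\) divides \((D-D')/Z_I\) for all
\(D,D'\in A\). The density of \(A\) is then at most \(p^{-\deg Y}\), so
\(\deg Y\) is thin.

If \((YZ)(\alpha_i)\ne0\), put
\(a_i=N^*(\alpha_i)/(w_i(YZ)(\alpha_i))\). For the other indices, whose
number is thin, put \(a_i=0\) and fix \(\xi_i^D\). There are now
constants \(c_i\) such that, for all \(i\in[n]\) and \(D\in A\),
\begin{equation}\label{eq:affine}
  \xi_i^D=a_iD_i+c_i,\qquad
  w_i(YZ)^2(\alpha_i)\,a_i=(N^*YZ)(\alpha_i).
\end{equation}

\emph{Step 3: Removing the leading coefficient.}
Put \(Q_i(x)=a_ix^{l+1}/(l+1)\). If \(l=d\), then \(n-dh+s<0\) forces
\(N^*=0\) and \(a_i=0\). Thus \(Q_i\in\cQ\) in all cases. Multiply
\(\Psi_1\) by \(\prod_ie_p(-Q_i(x_i))\), multiply \(\Psi_2\) by
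\(\prod_ie_p(Q_i(x_i)-c_ix_i^l)\), and replace \(P_i^D(x)\) with
\[
  P_i^D(x)-\bigl(Q_i(x+D_i)-Q_i(x)-Q_i(D_i)\bigr)-c_ix^l .
\]
The left side of \eqref{eq:config} is unchanged, and the new entries have
degree less than \(l\). For \(1\le q<l\), the coefficient of \(x^q\)
changes by \(-\frac1{l+1}\binom{l+1}qa_iD_i^{l+1-q}\). By
\eqref{eq:affine}, over the denominator \((YZ)^2\) this change has as its
numerator a scalar multiple of \(N^*YZD^{l+1-q}\). The degree of this
polynomial is at most
\[
  n-lh+2s+\deg Y+6b(l-q)\le n-qh-2 .
\]
The old numerators are multiplied by \(Y^2Z\). So the new tuples are
\((2s+2\deg Y)\)-relations, and we have a configuration of degree
\(l-1\).
\end{proof}

\subsection{Expansion on a block}

Proposition~\ref{prop:weak} does not connect the phase it finds with the
factors outside the block. The next result makes this connection. In it,
\(\Pi^r_{\vec P}\) acts on the coordinates in \(V\) only.

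\begin{proposition}\label{prop:block}
Assume \(\Inv(j)\), where \(j<J\), and fix a sufficiently large constant
\(C=C(\gamma)\). Let \(|U|\le2b-(j+1)b'\), and let \((g_i)_{i\notin U}\)
be bounded functions of which at most \((j+1)b\) are not phases. Put
\(s=\lfloor Cn\log M/\log p\rfloor\). Let \(\cR\) be the set of
\(s\)-relations with \(P_i\in\Spec_{M^C}(g_i)\cup\{0\}\) for all but
\(2b\) indices \(i\notin U\), and let \(\cL\subseteq\cR\) contain one
member of each equivalence class. Then \(|\cL|\le\exp(dn^{1/4})\), and
there are \(V\supseteq U\) and a thin \(r\ge s\) such that:
\begin{enumerate}[label=(\alph*)]
\item distinct members of \(\cL\) differ in at least \(\gamma b'/2\)
  coordinates of \(V\);
\item with \(g=\prod_{i\notin V}g_i(x_i)\), every bounded
  \(G(\vec x_V)\) satisfies
  \[
    \Bigl|\Lambda(Gg)-\sum_{\vec P\in\cL}
       \Lambda\bigl((\Pi^r_{\vec P}G)\,g\bigr)\Bigr|\le M^{-n}.
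  \]
\end{enumerate}
\end{proposition}

\begin{proof}
The bound on \(|\cL|\) follows from Lemma~\ref{lem:rel}(b) and
\eqref{eq:spec}; in particular \(|\cL|\le2^n\). Two members of \(\cL\)
differ in at least \(h-2s\ge\gamma n\) coordinates. By Hoeffding's
inequality, a random set \(U'\subseteq[n]\) of size \(b'\) contains at
least \(\gamma b'/2\) of these, except with probability
\(e^{-\Omega(n)}\). Hence one \(U'\) works for all pairs. Put
\(V=U\cup U'\). This gives (a), and \(|V|\le2b-jb'\).

Let \(F(\vec x_V)\) be the complex conjugate of
\(\E[g(\vec X)\mid\vec X_V=\vec x_V]\). Then \(F\) is bounded and
\(\Lambda(Gg)=\ip GF\). By Proposition~\ref{prop:weak}, there is
\(M_1=M^{O(1)}\), independent of \(C\), such that every bounded \(G\)
satisfies
\begin{equation}\label{eq:test}
  |\ip GF|\ge(14M^2)^{-n}\quad\Longrightarrow\quad
  |\ip G{\chi_{\vec P'}}|\ge M_1^{-n}\ \text{ for some }\vec P'\in\cQ^V.
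\end{equation}

Put \(M_2=8M_1\), and call \(\vec P'\in\cQ^V\) \emph{heavy} if
\(|\ip F{\chi_{\vec P'}}|\ge M_2^{-n}\). If \(\vec P'\) is heavy, then
\(\Inv(j)\) applies to \(\chi_{\vec P'}g\), and gives a relation
\(\vec P\) for which
\begin{equation}\label{eq:heavy}
  \prod_{i\in V}|\ip{\chi_{P_i'}}{\chi_{P_i}}|
  \prod_{i\notin V}|\ip{g_i}{\chi_{P_i}}|
\end{equation}
is large. The constants here do not depend on \(C\), so
\eqref{eq:markov} shows that \(\vec P\in\cR\) if \(C\) is large enough.
By \eqref{eq:markov} and \eqref{eq:weil}, \(\vec P_V\) is at thin
distance from \(\vec P'\). Hence there is a thin \(r_0\ge s\) such that
every heavy tuple is within distance \(r_0\) of the restriction to \(V\)
of a member of \(\cL\). Put
\[
  r=r_0+\lfloor4n\log M_2/\log p\rfloor,\qquad
  F'=F-\sum_{\vec P\in\cL}\Pi^r_{\vec P}F .
\]
The left side in (b) is \(|\ip G{F'}|\), so it suffices to prove
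\(\|F'\|_2\le M^{-n}\). By Lemma~\ref{lem:proj}(a),(c),
\begin{equation}\label{eq:rem}
  \|F'\|_\infty\le7^n,\qquad
  \|\Pi^r_{\vec P}F'\|_2\le8^np^{-(\gamma b'/2-2r)/4}\le n^{-\Omega(n)}
  \quad(\vec P\in\cL).
\end{equation}

We claim that \(|\ip{F'}{\chi_{\vec P'}}|<M_1^{-n}\) for every
\(\vec P'\in\cQ^V\). If \(\vec P'\) is within distance \(r\) of
\(\vec P_V\) for some \(\vec P\in\cL\), this follows from
\eqref{eq:rem} and Lemma~\ref{lem:proj}(b). Otherwise, write
\[
  \ip{F'}{\chi_{\vec P'}}=\ip F{\chi_{\vec P'}}
   -\sum_{\vec P\in\cL}\ip F{\Pi^r_{\vec P}\chi_{\vec P'}} .
\]
By Lemma~\ref{lem:proj}(b), this is a sum of at most \(7^n\) terms
\(c\ip F{\chi_{\vec P''}}\) with
\(|c|\le p^{-\dist(\vec P',\vec P'')/4}\). If \(\vec P''\) is not heavy,
the term has modulus at most \(M_2^{-n}\). If \(\vec P''\) is heavy, then
\(\dist(\vec P',\vec P'')\ge r-r_0+1\), so \(|c|\le M_2^{-n}\). The total
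is at most \((7/M_2)^n<M_1^{-n}\), as claimed.

Applying \eqref{eq:test} to \(G=7^{-n}F'\), we conclude that
\(|\ip{F'}F|\le(2M^2)^{-n}\). Together with \eqref{eq:rem}, this gives
\[
  \|F'\|_2^2=\ip{F'}F-\sum_{\vec P\in\cL}\ip{\Pi^r_{\vec P}F'}F
  \le(2M^2)^{-n}+n^{-\Omega(n)}\le M^{-2n}.\qedhere
\]
\end{proof}

\subsection{Completing the induction}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Assume \(\Inv(j)\) with \(j<J\), and let
\(\Phi=G(\vec x_U)\prod_{i\notin U}g_i(x_i)\) satisfy the hypotheses of
\(\Inv(j+1)\). Apply Proposition~\ref{prop:block}, with \(2M\) in place
of \(M\), to \(G^+=G\prod_{i\in V\setminus U}g_i\). For some
\(\vec P\in\cL\) and some \(E\subseteq V\) with \(|E|\le r\), the average
\(\Lambda((\Pi_{\vec P_V,E}G^+)g)\) is large. It is a sum of at most
\(p^r\) terms \(\ip{G^+}{\chi_{\vec P'}}\Lambda(\chi_{\vec P'}g)\). So
both factors are large for some \(\vec P'\in\cQ^V\).

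Applying \(\Inv(j)\) to \(\chi_{\vec P'}g\) gives a thin relation for
which the product \eqref{eq:heavy} is large. On \(V\), this relation is
at thin distance from \(\vec P'\). Overwriting its entries on \(V\) with
\(\vec P'\) therefore gives another thin relation \(\vec P''\), and
\[
  \ip\Phi{\chi_{\vec P''}}
  =\ip{G^+}{\chi_{\vec P'}}\prod_{i\notin V}\ip{g_i}{\chi_{P_i''}}
\]
is large. This proves \(\Inv(j+1)\).
\end{proof}

\section{Equidistribution and leakage resilience}\label{sec:final}

The inverse theorem loses a power of \(M\). We now use it only to discard
terms, and estimate the surviving terms with no such loss.

\begin{theorem}[Few relations control the average]\label{thm:expansion}
Let \(\Phi=\prod_ig_i(x_i)\) with every \(g_i\) bounded. There is a set
\(\cL^*\) of at most \(\exp(dn^{1/4})\) thin relations, each with at
least \(\gamma n\) nonzero entries outside \(E_{\vec P}\), such that
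\[
  \Bigl|\Lambda(\Phi)-\prod_i\E g_i\Bigr|
  \le M^{-n}+\sum_{\vec P\in\cL^*}\ \prod_{i\in E_{\vec P}}\|g_i\|_1
     \prod_{i\notin E_{\vec P}}|\ip{g_i}{\chi_{P_i}}| .
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:block} with \(j=J-1\), \(U=\emptyset\), and
\(2M\) in place of \(M\). Choose \(\vec0\), with denominator \(1\), to
represent its class. Decomposing the coordinates outside \(V\) as well,
we find that \(\Lambda(\Phi)\) is within \((2M)^{-n}\) of
\begin{equation}\label{eq:sum}
  \sum_{\vec P\in\cL}\ \sum_{E\subseteq[n]:\,|E\cap V|\le r}
     \Lambda(\Pi_{\vec P,E}\Phi).
\end{equation}

\emph{Large supports.}
We claim that each term with \(|E|>h/2\) has modulus less than
\((8M)^{-n}\). Suppose not. Put \(f_i=(g_i-\pi_ig_i)/2\) for \(i\in E\)
and \(f_i=\pi_ig_i\) otherwise. These functions are bounded, and
\(|\Lambda(\prod_if_i)|\ge(16M)^{-n}\). Theorem~\ref{thm:inverse} gives a
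thin relation \(\vec P'\) for which \(\prod_i|\ip{f_i}{\chi_{P_i'}}|\) is
large, with constants independent of the present choice of \(C\).

For \(i\in E\) we have \(P_i'\ne P_i\), since \(f_i\) is orthogonal to
\(\chi_{P_i}\). Outside \(E\), \eqref{eq:markov} and \eqref{eq:weil} show
that \(P_i'\ne P_i\) for only a thin number of indices. Also,
\eqref{eq:weil} gives
\(|\ip{g_i}{\chi_{P_i'}}|\ge|\ip{f_i}{\chi_{P_i'}}|-p^{-1/4}\) for every
\(i\). So \(\vec P'\in\cR\) if \(C\) is large enough. The member of
\(\cL\) equivalent to \(\vec P'\) is at distance at least \(h/2-2s>0\)
from \(\vec P\), but differs from it in only a thin number of coordinates
of \(V\). This contradicts Proposition~\ref{prop:block}(a). The terms
with \(|E|>h/2\) thus contribute at most \(4^n(8M)^{-n}=(2M)^{-n}\).

\emph{Small supports.}
By Lemma~\ref{lem:rel}(c), a term with \(|E|\le h/2\) vanishes unless
\(E\subseteq E_{\vec P}\). Every subset of \(E_{\vec P}\) occurs in
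\eqref{eq:sum}, because \(|E_{\vec P}|\le s\le r\). These terms add up to
\[
  \Lambda\Bigl(\prod_{i\in E_{\vec P}}g_i
     \prod_{i\notin E_{\vec P}}\ip{g_i}{\chi_{P_i}}\chi_{P_i}\Bigr).
\]
For \(\vec P=\vec0\) this is \(\prod_i\E g_i\). In general its modulus is
at most the summand in the statement, since the coordinates in
\(E_{\vec P}\) are independent and uniform. Take
\(\cL^*=\cL\setminus\{\vec0\}\). By Lemma~\ref{lem:rel}(a), each member
has at least \(h-3s\ge\gamma n\) nonzero entries outside \(E_{\vec P}\).
\end{proof}

\subsection{Product sets}

\begin{proof}[Proof of Theorem~\ref{thm:boxes}]
Take \(\gamma=R/5\). First suppose that \(\vec x=\vec X\) and that every
density \(\mu_i=|S_i|/p\) is at least \(\mu\). Let \(g_i\) be the
indicator of \(S_i\).

An arc of angular radius \(\pi\mu/(4d)\) contains at most
\(\mu p/(4d)+1\) of the \(p\)-th roots of unity, and a nonzero
\(P\in\cQ\) takes each value at most \(d\) times. So \(\chi_P\) maps at
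most \(\mu p/4+d\le|S_i|/2\) points into such an arc. Centering the arc
in the direction of \(\sum_{x\in S_i}\chi_P(x)\), we obtain
\[
  |\ip{g_i}{\chi_P}|
  \le\mu_i\,\frac{1+\cos(\pi\mu/(4d))}2
  \le\mu_i\Bigl(1-\frac{\mu^2}{16d^2}\Bigr).
\]
If \(c\) is small, Theorem~\ref{thm:expansion} applies with \(M=3/\mu\).
Since \(\prod_i\mu_i\ge\mu^n\), it bounds the relative error by
\[
  3^{-n}+\exp\Bigl(dn^{1/4}-\frac{\gamma\mu^2n}{16d^2}\Bigr)
  =\exp(-\Omega(\mu^2n)).
\]

In the general case, the coordinates with \(|S_i|<\mu p\) number at most
\(k/2\), so they are independent and uniform. Condition on their values.
The other coordinates are then uniform on a translate of a GRS code of
length \(n'\ge n/2\) and dimension at least
\(Rn/2\ge\lceil2\gamma n'\rceil+1\). This translate is a disjoint union
of translates of a GRS code of dimension exactly
\(\lceil2\gamma n'\rceil+1\). Each of them is reduced to the first case,
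with \(n'\) in place of \(n\), by applying an affine bijection to every
\(S_i\). Averaging the resulting estimates and decreasing \(c\) proves
the theorem.
\end{proof}

\subsection{Leakage from Shamir shares}

The shares of a fixed secret satisfy the hypothesis of
Theorem~\ref{thm:boxes} with \(R/2\) in place of \(R\), because
\(k-1\ge Rn/2\). Let \(c_1\) be the resulting constant. By convexity we
may assume that the adversary is deterministic. In both leakage models,
the inputs that lead to a given view form a product set, and these sets
partition \(\Fp^n\).

Fix \(\mu\ge n^{-c_1}\), and call a view \emph{typical} if at most
\(Rn/4\) sides of its product set have density below \(\mu\). Let \(\nu\)
be the distribution of the view on a uniform input from \(\Fp^n\), and
let \(\eta\) be the \(\nu\)-probability of an atypical view. Under any
secret, a typical view has probability at least \(1-\exp(-c_1\mu^2n)\)
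times its probability under \(\nu\). The distribution of the view is
therefore within \(\exp(-c_1\mu^2n)+\eta\) of \(\nu\), and the distance
between the views under two secrets is at most
\begin{equation}\label{eq:sd}
  2\exp(-c_1\mu^2n)+2\eta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take \(\mu=2^{-m}R/8\), which is at least \(n^{-c_1}\) if \(c\le c_1/2\).
A uniform field element lies in a fiber of \(\tau_i\) of density below
\(\mu\) with probability at most \(R/8\). These events are independent
under \(\nu\), so \(\eta\le e^{-\Omega(n)}\) by Hoeffding's inequality.
For small \(c\), the bound \eqref{eq:sd} is at most \(\exp(-cn/4^m)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Take \(\mu=n^{-8c/R}\), where \(8c/R\le\min\{c_1,1/40\}\). There are at
most \(n^{cn}\) views, and each atypical one has \(\nu\)-probability at
most \(\mu^{Rn/4}=n^{-2cn}\). Hence \(\eta\le n^{-cn}\), and
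\eqref{eq:sd} is at most \(\exp(-n^{0.9})\) for large \(n\).
\end{proof}

\begin{remark}[The rounding attack]\label{rem:attack}
We recall why these bounds have the right order; see~\cite{BZ26} for a
sharper form. Write \(\mathsf s=\sum_{i\le k}\lambda_ix_i\) by Lagrange
interpolation. Party \(i\le k\) leaks the \(2^m\)-th root of unity
\(z_i\) nearest to \(e_p(\lambda_ix_i)\). For a uniform secret, these
\(k\) shares are independent and uniform, so
\[
  \bigl|\E[e_p(\mathsf s)\overline{z_1\cdots z_k}]\bigr|
  =\prod_{i\le k}\bigl|\E[e_p(\lambda_ix_i)\overline{z_i}]\bigr|
  \ge\max\{1/2,\cos(\pi/2^m)\}^k .
\]
For \(m=1\) we used \(\E|\cos|\ge\E\cos^2=1/2\). If the scheme is
\(\eps\)-resilient, the left side is at most \(2\eps\). Hence
\(\eps\ge\frac12\exp(-O(k/4^m))\).
\end{remark}

\appendix
\section{List recovery of rational functions}\label{app:lr}

We prove Theorem~\ref{thm:lr}. Call the rational functions in its
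statement \emph{candidates}, and write them in lowest terms. As
in~\cite{BCPZZ26,Jeronimo26,Nguyen26}, we find a differential equation
that all candidates satisfy and then count its relevant solutions. The
control of poles is the new step. For bounded lists and denominators of
degree \(O(n/\log p)\), a bound of \(e^{o(n)}\) is obtained
in~\cite{ZWK26} by a different method.

\paragraph{Parameters.}
Put \(t=\lfloor n^{1/5}\rfloor\), \(W=t^4\), \(L=t^3\log t\), and
\(u_0=\lceil(1-\gamma/4)L\rceil\). For \(a\in\mathbb Z_{\ge0}^t\), write
\(|a|=\sum_ja_j\), \(\wt(a)=\sum_jja_j\), and
\(Y^a=\prod_{j=1}^tY_j^{a_j}\). Let \(\cA(w)=\{a:\wt(a)\le w\}\), and let
\(\Delta(w)\) be the simplex of real \(x\ge0\) with
\(\sum_jjx_j\le w\). Its volume is \(w^t/(t!)^2\), and the mean of
\(x_j\) on it is \(w/(j(t+1))\). The cubes \(a+[0,1)^t\), for
\(a\in\cA(w)\), cover \(\Delta(w)\) and lie in \(\Delta(w+t^2)\). With
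\(v_0\) the volume of \(\Delta(W)\), it follows that
\begin{equation}\label{eq:vol}
  |\cA(W)|\ge v_0,\qquad
  \sum_{a\in\cA(W)}|a|\le(1+o(1))Lv_0,\qquad
  |\cA(W+u_0)|\le2t^{1-\gamma/4}v_0 .
\end{equation}
Put \(\phi^{[j]}=\phi^{(j)}/j!\). For a polynomial
\(Q(T,Y_0,\ldots,Y_t)\), write
\(Q[\phi]=Q(T,\phi,\phi^{[1]},\ldots,\phi^{[t]})\).

\paragraph{Controlling the poles.}
Fix an integer \(e\) with \((1+\gamma/8)L\le e\le(1+\gamma/4)L\), and
consider the span of the monomials \(Y_0^{e-|a|}Y^a\) with \(a\in\cA(W)\)
and \(|a|\le e\). By \eqref{eq:vol} and Markov's inequality, its
dimension is at least \(\gamma v_0/10\). Make the substitution
\[
  \sum_{j=0}^tY_j\tau^j\equiv
  \Bigl(\sum_{j=0}^t\tilde Y_j\tau^j\Bigr)^{-1}\pmod{\tau^{t+1}} .
\]
It turns \(Y_j\) into a combination of monomials
\(\tilde Y_0^{-1-|a|}\tilde Y^a\) with \(\wt(a)=j\). So every element of
our span becomes a combination of monomials
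\(\tilde Y_0^{-e-|a|}\tilde Y^a\) with \(a\in\cA(W)\). Let
\(\mathcal H_e\) be the subspace on which the coefficients with
\(|a|>100L/\gamma\) vanish. By \eqref{eq:vol} these are at most
\(\gamma v_0/50\) linear conditions, so
\(\dim\mathcal H_e\ge\gamma v_0/20\).

The substitution expresses the derivatives of \(\phi\) in terms of those
of \(1/\phi\), and the latter are regular at the poles of \(\phi\).
Hence, for \(Q\in\mathcal H_e\), a finite pole of \(\phi\) of order \(q\)
gives a pole of \(Q[\phi]\) of order at most
\((e+100L/\gamma)q\le102Lq/\gamma\).

\paragraph{Interpolation.}
We seek \(Q\) in the span of the spaces \(T^l\mathcal H_e\), with \(e\)
as above and \(0\le l\le\gamma Ln/8\). This span has dimension
\(\Omega(nL^2v_0)\). For each \(i\) and each \(y\in S_i\), we require
that
\[
  Q\Bigl(\alpha_i+\tau,\ y-\sum_{j=1}^t(-\tau)^jY_j+\tau^{t+1}E,\
     Y_1,\ldots,Y_t\Bigr)\equiv0\pmod{\tau^{u_0}},
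\]
where \(E\) is a new variable. A monomial \(\tau^uE^vY^a\) on the left
has \(v\le u/t\) and \(\wt(a)\le W+u\). By \eqref{eq:vol}, each pair
\((i,y)\) thus imposes \(O(L^2t^{-\gamma/4}v_0)\) linear conditions.
There are at most \(n^{1+\eps_0}\) pairs, and \(\eps_0<\gamma/20\), so a
nonzero solution \(Q\) exists. Its total degree in the \(Y_j\) is at most
\(2L\le n\).

Let \(\phi\) be a candidate. If \(\phi(\alpha_i)=y\in S_i\), Taylor's
formula gives \(y\equiv\sum_{j=0}^t(-\tau)^j\phi^{[j]}(T)\) modulo
\(\tau^{t+1}\), where \(\tau=T-\alpha_i\). So \(Q[\phi]\) vanishes to
order at least \(u_0\) at \(\alpha_i\). This accounts for at least
\((1-\gamma/4)^2Ln\) zeros. A nonzero rational function has as many zeros
as poles on the projective line, and the number of poles of \(Q[\phi]\)
is at most
\[
  \underbrace{\frac{\gamma Ln}8
     +\Bigl(1+\frac\gamma4\Bigr)L(1-\gamma)n}_{\text{at infinity}}
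  +\underbrace{\frac{102L}\gamma\,\eps_0n}_{\text{finite}}
  \le\Bigl(1-\frac\gamma2\Bigr)Ln
  <\Bigl(1-\frac\gamma4\Bigr)^2Ln .
\]
Therefore \(Q[\phi]=0\).

\paragraph{Taylor coefficients from initial values.}
Starting from \(Q\), differentiate repeatedly with respect to the \(Y_j\)
of largest index that occurs. The degrees are below \(p\), so no
polynomial in this chain is zero. After at most \(n\) steps we reach a
nonzero polynomial in \(T\) alone. For each candidate there are thus
consecutive members \(Q^*(T,Y_0,\ldots,Y_\sigma)\) and
\(H=\partial Q^*/\partial Y_\sigma\) with \(Q^*[\phi]=0\) and
\(H[\phi]\ne0\). At the cost of a factor \(n^2\), fix this pair and
\(z=\deg Z\). There are finitely many candidates, so we can choose
\(\beta\in\overline{\Fp}\) at which every remaining candidate is regular
and has \(H[\phi](\beta)\ne0\). Put
\(\vec c(\phi)=(\phi^{[j]}(\beta))_{0\le j\le\sigma}\).

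Differentiating \(Q^*[\phi]=0\) expresses
\(H[\phi]\cdot(\phi^{[\sigma]})'\) as a polynomial in
\(T,\phi,\ldots,\phi^{[\sigma]}\). Hence, for each polynomial
\(A(T,Y_0,\ldots,Y_\sigma)\), there is a polynomial \(\partial A\) in the
same variables, independent of \(\phi\), with
\(H[\phi]\cdot A[\phi]'=(\partial A)[\phi]\) and
\(\deg_Y\partial A\le\deg_YA+n\). Define \(A_0=Y_0\) and
\(A_{q+1}=H\,\partial A_q-2qA_q\,\partial H\). By induction,
\[
  H[\phi]^{2q}\phi^{(q)}=A_q[\phi],\qquad\deg_YA_q\le2qn+1 .
\]
Put \(\kappa=H[\phi](\beta)^{2n}\ne0\). Since \(n<p\), it follows that
\(\kappa\) and the first \(n\) Taylor coefficients of \(\kappa\phi\) at
\(\beta\) are fixed polynomials of degree \(O(n^2)\) in \(\vec c(\phi)\).

\paragraph{Counting.}
Let \(n_1=\lfloor(1-\gamma)n\rfloor\). Consider the polynomials
\(\tilde Z\) of degree at most \(z\) for which the Taylor coefficients of
\(\tilde Z\kappa\phi\) of orders \(n_1+1,\ldots,n_1+z\) vanish. Let
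\(\tilde N\) be the Taylor polynomial of \(\tilde Z\kappa\phi\) of order
\(n_1\). Then \(\tilde NZ-\kappa N\tilde Z\) has degree at most \(n_1+z\)
and vanishes to higher order at \(\beta\), so it is zero. Thus the
solutions \(\tilde Z\) are exactly the scalar multiples of \(Z\), and
this system of \(z\) linear equations in \(z+1\) unknowns has rank \(z\).
Its signed maximal minors give a nonzero solution.

With this choice of \(\tilde Z\), each quantity
\(\tilde N(\alpha_i)-y\kappa\tilde Z(\alpha_i)\), for \(y\in S_i\), is a
fixed polynomial of degree \(O(n^3)\) in \(\vec c(\phi)\). It vanishes
exactly when \(\phi(\alpha_i)=y\). Distinct candidates agree at no more
than \(n_1+z<(1-\gamma/4)n\) points, so they give distinct zero patterns
of these polynomials, of which there are at most \(n^2\). Over any field,
\(\ell\) polynomials of degree at most \(q\) in \(v\) variables have at
most \(\binom{\ell q+v}v\) zero patterns~\cite{RBG01}. Here \(v\le t+1\),
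so the number of candidates is at most \(n^{O(t)}\le\exp(n^{1/4})\).
\qed

\end{document}
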